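# How many checkpoints does a hard deadline cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A divisible task is executed in checkpointed chunks on a processor with unbounded continuous speeds, and each chunk may fail once. We ask how many more chunks are needed to meet the deadline in the worst case rather than in expectation, for the same expected energy, when the schedule may react to failures. Let $x\le 1$ be the product of the failure rate and the deadline. For cubic power, and for checkpoints that are counted but take no time or energy, matching the best soft-deadline schedule with $m$ chunks takes
$$m+\ln m+\log_2\ln(em/x)+O(1)$$
chunks, uniformly in $m$ and $x$. Schedules fixed in advance need $\Theta(m^3/x^2)$ chunks. With a fixed number $n$ of chunks, the optimal relative energy overhead is asymptotic to $c_n\,x^{(2^n-1)/(2^n+1)}$ as $x\to0$, with $c_n$ explicit. We prove the corresponding results for every power exponent $\alpha>1$. We also determine the optimal overhead up to a constant factor when checkpoints have small positive costs, and we show that the double logarithm relies on unbounded speeds.

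## 1 Introduction

Checkpointing protects a computation against transient failures, and speed scaling reduces its energy. The two techniques compete for the time left before the deadline. Aupy, Benoit, Melhem, Renaud-Goud and Robert [1] studied this trade-off for a divisible task. The task is cut into chunks, a failed chunk is re-executed once, and the objective is the expected energy. The deadline is either *soft* (met in expectation) or *hard* (met whatever the failures).

In [1], all sizes and speeds are chosen before the execution starts. A hard deadline then requires a re-execution slot for every chunk, although few slots are ever used. A schedule that observes the failures can hand unused time to later chunks. It can also absorb a failure by accelerating all the remaining work. This fails only near the deadline, where little time remains to absorb anything, and additional checkpoints help there. We therefore ask: *how many additional checkpoints turn a soft deadline into a hard one at no cost in expected energy?*

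Let $\lambda$ be the failure rate, $D$ the deadline, and $x=\lambda D\le1$. This range contains all the simulation settings of [1]. Speed $s$ draws power $s^\alpha$, and we write $\rho=(\alpha+1)/(\alpha-1)$. The *overhead* is the relative excess of the expected energy over that of a failure-free execution at constant speed. For the first two contributions, checkpoints are counted but have no cost.

Our first contribution is the optimal hard-deadline overhead with a fixed number $n$ of chunks. As $x\to0$, it is asymptotic to an explicit constant times $x^{\gamma_n}$, where
$$\gamma_n=\frac{\rho^n-1}{\rho^n+1}=\tanh\Big(n\operatorname{artanh}\frac1\alpha\Big).$$
For $\alpha=3$, the exponents are $1/3,\ 3/5,\ 7/9,\ 15/17,\dots$ For the schedules of [1], the exponent is $1/3$ for every $n$.

The second contribution answers the question up to an additive constant. To match $m$ chunks under a soft deadline, the number of chunks that is necessary and sufficient under a hard deadline is
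$$m+\frac{\alpha-1}{2}\ln m+\log_\rho\ln\frac{em}{x}+O(1).$$
The error term depends only on $\alpha$. The lower bound holds against all adaptive choices of sizes and speeds.

Finally, we reintroduce small checkpoint costs in time and energy, and find the optimal overhead up to a constant factor. We also show that, under a fixed speed cap above twice the nominal speed, an overhead $O(x)$ takes $\Theta(\log(1/x))$ chunks instead of $\Theta(\log\log(1/x))$.

Section 2 reviews related work, and Section 3 gives the model. Section 4 reduces the problem to a recursion in one variable. Section 5 treats a fixed number of chunks, and Section 6 compares the two deadline types. Section 7 adds checkpoint costs and bounded speeds. Section 8 gives numerical values, and Section 9 concludes.

## 2 Related work

The model comes from [1], where the two deadline types are compared by simulation. That paper conjectures that equal chunks are optimal among hard-deadline schedules fixed in advance. We do not use this conjecture. Benoit et al. [2] optimize the checkpointing period with two speeds under a bound on expected time. The classical square-root rule for the period is due to Young [9] and Daly [3].

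The closest work on hard deadlines is by Melhem, Mossé and Elnozahy [5]. They reserve time for a recovery at maximum speed, and show that non-uniform checkpoint intervals save energy over uniform ones. The idea of shortening the intervals near the deadline is theirs. Zhang and Chakrabarty [10] adapt checkpoints and speeds to observed faults, and Zhao, Aydin and Zhu [11] share one recovery slot among several tasks. To our knowledge, none of these works determines how the optimal expected energy, recoveries included, depends on the failure rate and the number of checkpoints.

Xu, Mossé and Melhem [8] use the homogeneity of the energy to simplify a dynamic program for tasks with random workloads. Lemma 1 uses the same idea, although here the failure probability depends on the allotted time. Two features of our answer have analogues elsewhere. Doubly exponential grids, with a $\log\log$ number of rounds, are optimal in batched bandits [6]. A logarithmic loss caused by fluctuations under a hard capacity constraint appears in the online knapsack problem [4]. Our proofs use no result from these papers, and only standard inequalities [7].

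## 3 Framework

### 3.1 Model

Fix $\alpha>1$; the value in [1] is $\alpha=3$. Executing work $w$ in time $t$ consumes energy $w^\alpha/t^{\beta}$, where $\beta=\alpha-1$. Speeds are unbounded, except in Section 7.2. Each execution is followed by a checkpoint of duration $T_C$ and energy $E_C$.

A first execution of duration $t$ fails with probability $\lambda(t+T_C)$, which must be at most $1$. The failure is detected at the checkpoint. The chunk is then re-executed in some time $r$, and this second execution succeeds.

| Notation | Meaning |
|---|---|
| $W$, $D$ | total work and deadline |
| $x=\lambda D\in(0,1]$ | normalized failure rate |
| $E_0=W^\alpha/D^\beta$ | failure-free energy at the nominal speed $W/D$ |
| $\beta,\ a,\ \rho$ | $\alpha-1,\ \ \alpha/\beta,\ \ (\alpha+1)/\beta$ |
| $\gamma_k$ | $(\rho^k-1)/(\rho^k+1)$, for $k\ge0$ |

Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$. We measure time in units of $1/\lambda$, so that $\lambda=1$ and $D=x$. This does not change energy ratios.

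### 3.2 Optimization problems

A schedule with $n$ chunks chooses triples $(w_i,t_i,r_i)$ with $\sum_i w_i=W$. The number $n$ is fixed in advance, and empty chunks are allowed. The schedule is *static* if all triples are fixed in advance, as in [1]. It is *adaptive* if the $i$-th triple may depend on which earlier chunks failed.

The deadline is *hard* if the total time is at most $D$ for every outcome. It is *soft* if the expected total time is at most $D$. The overhead of a schedule is $\mathbb E(E)/E_0-1$.

Until Section 7 we take $T_C=E_C=0$, and the number of chunks is the limited resource. We consider two quantities:

- $H_n(x)$, the infimum of the overhead over adaptive hard-deadline schedules with $n$ chunks;
- $S_m(x)$, the infimum of the overhead over soft-deadline schedules with $m$ chunks.

All our statements on $S_m$ hold whether its infimum is taken over static or over adaptive schedules.

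## 4 A recursion in one variable

We repeatedly use the following case of Hölder's inequality:
$$\frac{u^\alpha}{A^\beta}+\frac{v^\alpha}{B^\beta}\ge\frac{(u+v)^\alpha}{(A+B)^\beta},\qquad\text{with equality if } \frac uA=\frac vB. \tag{1}$$
Define
$$\varphi(t,r)=\big(t^{-\beta}+t\,r^{-\beta}\big)^{-1/\beta},\qquad M_q(A,B)=\big((1-q)A^{-\beta}+qB^{-\beta}\big)^{-1/\beta}.$$
We set $\varphi=0$ if $tr=0$, and $M_q=0$ if an argument with positive weight vanishes.

The expected energy of a chunk $(w,t,r)$ is $w^\alpha/\varphi(t,r)^\beta$, and $\varphi(t,r)\le t$. The power mean $M_q$ is homogeneous, nondecreasing in $A$ and $B$, and at most $(1-q)A+qB$. It is nonincreasing in $q$ when $A\ge B$.

**Lemma 1.** *For $0\le T\le1$, let $Z_0(T)=0$ and*
$$Z_k(T)=\sup_{t,r\ge0,\ t+r\le T}\Big[\varphi(t,r)+M_t\big(Z_{k-1}(T-t),\,Z_{k-1}(T-t-r)\big)\Big]. \tag{2}$$
*The optimal expected energy for work $R$, with $k\ge1$ chunks and hard deadline $T$, is $R^\alpha/Z_k(T)^\beta$.*

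*Proof.* We use induction on $k$. If the first chunk is $(w,t,r)$, the best expected energy is $w^\alpha/\varphi^\beta+(R-w)^\alpha/M^\beta$, where $\varphi$ and $M$ are the two terms in (2). For $k=1$, the value $M=0$ forces $w=R$, as it should. By (1), the minimum over $w$ is $R^\alpha/(\varphi+M)^\beta$. ∎

We say that a schedule has *loss* $\ell$ if its expected energy is $W^\alpha/(x-\ell)^\beta$. The optimal loss in a window of length $T$ is $\ell_k(T)=T-Z_k(T)$. In particular,
$$H_n(x)=\big(1-\ell_n(x)/x\big)^{-\beta}-1. \tag{3}$$

**Lemma 2.** *The function $Z_k(T)$ is nondecreasing in $k$ and in $T$, and $0\le Z_k(T)\le T$. The ratio $Z_k(T)/T$ is nonincreasing in $T$, so $\ell_k(T)/T$ is nondecreasing.*

*Proof.* A schedule may use an empty chunk or finish early, which gives the first claim. The bound $Z_k(T)\le T$ follows by induction from $\varphi\le t$.

For the last claim, we prove $Z_k(\xi T)\ge\xi Z_k(T)$ for $0<\xi\le1$ by induction. Given $(t,r)$ for $T$, use $(\xi t,\xi r)$ for $\xi T$. We have $\varphi(\xi t,\xi r)\ge\xi\varphi(t,r)$. If $A\ge B$ are the arguments of $M_t$ in (2), the new second term is at least $\xi M_{\xi t}(A,B)\ge\xi M_t(A,B)$. ∎

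**Lemma 3.** *For $k\ge1$ and $0<Y\le T\le1$,*
$$\ell_k(T)\le\ell_{k-1}(Y)+\frac{T-Y}{\beta}\Big(\frac{T^\alpha}{Y^\beta}-Y\Big). \tag{4}$$
*Moreover,*
$$\ell_k(T)\ge\inf_{0\le Y\le T}\Big[\ell_{k-1}(Y)+(T-Y)-\varphi(T-Y,Y)\Big]. \tag{5}$$

*Proof.* For (4), take $t=T-Y$ and $r=tY/T$, so that $Y-r=Y^2/T$. Let $Q=(T/Y)^\beta$ and $A=Z_{k-1}(Y)\le Y$. Lemma 2 gives $Z_{k-1}(Y-r)\ge AY/T$. Since $(1+y)^{-1/\beta}\ge1-y/\beta$, the two terms of (2) satisfy
$$\varphi=t(1+tQ)^{-1/\beta}\ge t-\frac{t^2Q}{\beta},\qquad M\ge A\big(1+t(Q-1)\big)^{-1/\beta}\ge A-\frac{tY(Q-1)}{\beta}.$$
The two subtracted terms add up to $t(TQ-Y)/\beta$, which proves (4).

For (5), take any pair $(t,r)$ and let $Y=T-t$. Then $r\le Y$, so $\varphi(t,r)\le\varphi(t,Y)$. The second term of (2) is at most $Z_{k-1}(Y)$. ∎

## 5 With a fixed number of chunks

### 5.1 Adaptive schedules

Inequality (4) suggests balancing $\ell_{k-1}(Y)$ against $T^{\alpha+1}/Y^\beta$. For $k\ge1$, write $\gamma=\gamma_{k-1}$ and $Y_*=T^{(\alpha+1)/(\alpha+\gamma)}$. From $\alpha+\gamma=\beta(\rho^k+1)/(\rho^{k-1}+1)$, we obtain
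$$Y_*^{1+\gamma}=\frac{T^{\alpha+1}}{Y_*^\beta}=T^{1+\gamma_k},\qquad \frac{Y_*}{T}=T^{(1-\gamma_k)/\beta}. \tag{6}$$

Define $b_0=1$ and
$$b_k=\min_{y>0}\Big(b_{k-1}\,y^{1+\gamma}+\frac{y^{-\beta}}{\beta}\Big). \tag{7}$$
Let $B_k=(1+\gamma_k)b_k$. The minimizer in (7) is $y_k=B_{k-1}^{-1/(\alpha+\gamma)}$, and substitution gives $B_k=\rho B_{k-1}^{\beta/(\alpha+\gamma)}$. Hence $(\rho^k+1)\log_\rho B_k=\sum_{j=1}^k(\rho^j+1)$, that is,
$$b_k=\frac{1}{1+\gamma_k}\;\rho^{\frac{\alpha+1}{2}\gamma_k+\frac{k}{\rho^k+1}}. \tag{8}$$
In particular, $1\le B_k=O(1)$ and $y_k\le1$.

**Lemma 4.** *Let $k\ge0$, $0<T\le1$, and $c_*=2^{-\alpha-1}(1-2^{-1/\beta})$.*

1. *We have $\ell_k(T)\le b_kT^{1+\gamma_k}$.*
2. *If $T^{1-\gamma_k}\le2^{-\beta}$, then $\ell_k(T)\ge c_*T^{1+\gamma_k}$.*
3. *For fixed $k$, we have $\ell_k(T)\sim b_kT^{1+\gamma_k}$ as $T\to0$.*

*Proof.* All three statements hold for $k=0$, since $\ell_0(T)=T$. We proceed by induction.

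*Part 1.* Apply (4) with $Y=y_kY_*\le T$. Its last term is at most $T^{\alpha+1}/(\beta Y^\beta)$. Equations (6) and (7) give the result.

*Part 2.* By (6), $Y_*\le T/2$. Consider any $Y$ in (5), and let $t=T-Y$.

If $Y\ge Y_*$, the induction hypothesis applies to $Y$, because $Y^{1-\gamma}\le T^{1-\gamma_k}$. It gives $\ell_{k-1}(Y)\ge c_*Y_*^{1+\gamma}=c_*T^{1+\gamma_k}$.

If $Y<Y_*$, then $t\ge T/2$ and $t^\alpha/Y^\beta\ge2^{-\alpha}T^{\gamma_k}$. By concavity, $1-(1+y)^{-1/\beta}\ge(1-2^{-1/\beta})y$ on $[0,1]$. Therefore
$$t-\varphi(t,Y)=t\Big(1-\big(1+t^\alpha/Y^\beta\big)^{-1/\beta}\Big)\ge c_*T^{1+\gamma_k}.$$

*Part 3.* Only the lower bound remains. Fix $K\ge1$ such that $b_{k-1}K^{1+\gamma}\ge b_k$ and $K^\beta/\beta\ge b_k$. Write $Y=yY_*$ in (5). Since $Y\le T\to0$, we have, uniformly in $y$,
$$\ell_{k-1}(Y)\ge(1-o(1))\,b_{k-1}y^{1+\gamma}\,T^{1+\gamma_k}.$$
This settles the case $y\ge K$.

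For $y<K$, we have $t=T-Y\sim T$ uniformly. Let $y'=\max(y,1/K)$. Since $t^\alpha/(y'Y_*)^\beta\le K^\beta T^{\gamma_k}\to0$,
$$t-\varphi(t,Y)\ge t-\varphi(t,y'Y_*)=(1+o(1))\,\frac{y'^{-\beta}}{\beta}\,T^{1+\gamma_k}.$$
Finally, $b_{k-1}y^{1+\gamma}+y'^{-\beta}/\beta\ge b_k$. This follows from (7) if $y'=y$, and from the choice of $K$ otherwise. ∎

Lemma 4 and Equation (3) give our first theorem.

**Theorem 1.** *Assume $T_C=E_C=0$. For every fixed $n\ge1$, as $x\to0$,*
$$H_n(x)\sim c_n\,x^{\gamma_n},\qquad c_n=\frac{\alpha-1}{1+\gamma_n}\;\rho^{\frac{\alpha+1}{2}\gamma_n+\frac{n}{\rho^n+1}}.$$

The proof of Part 1 also describes the schedule. If no failure occurs, the time left when $k$ chunks remain is of order $D\,x^{(\gamma_n-\gamma_k)/(1+\gamma_k)}$. For $\alpha=3$ and $n=3$, the chunks have durations of order $D$, $x^{1/9}D$ and $x^{1/3}D$. They are followed by a reserve of order $x^{7/9}D$.

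### 5.2 Static schedules

**Proposition 1.** *The optimal static hard-deadline schedule with $n$ chunks has loss $\Theta\big(x(x/n)^{1/\alpha}\big)$. For fixed $n$ and $x\to0$, its overhead is asymptotic to $\alpha(x/n)^{1/\alpha}$.*

*Proof.* By (1), optimizing the chunk sizes gives energy $W^\alpha/\big(\sum_i\varphi(t_i,r_i)\big)^\beta$. The optimal loss is thus the infimum of $\sum_i\ell_1(T_i)$ subject to $\sum_iT_i=x$.

By Lemmas 2 and 4, $\ell_1(T)=\Theta(T^{1+1/\alpha})$ on $(0,1]$. Moreover, $\ell_1(T)\sim aT^{1+1/\alpha}$ as $T\to0$, since $b_1=a$. Both claims follow from the convexity of $T^{1+1/\alpha}$. ∎

## 6 Matching a soft deadline

**Theorem 2.** *Assume $T_C=E_C=0$. For every integer $m\ge1$ and every $x\in(0,1]$, the least $n$ such that $H_n(x)\le S_m(x)$ is*
$$m+\frac{\alpha-1}{2}\ln m+\log_\rho\ln\frac{em}{x}+O(1).$$
*For static hard-deadline schedules, the least such $n$ is $\Theta(m^\alpha/x^{\alpha-1})$.*

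We first estimate the optimal loss under a soft deadline. We then bound the number of chunks needed to reach that loss under a hard deadline.

### 6.1 Soft deadline

By (1), $\varphi^{-\beta}=1/t^\beta+t^\alpha/(tr)^\beta\ge(1+t)^\alpha/(t+tr)^\beta$. Bernoulli's inequality $(1+t)^a\ge1+at$ then gives
$$(1+at)\,\varphi(t,r)\le t+tr. \tag{9}$$

**Lemma 5.** *The optimal soft-deadline loss with $m$ chunks lies between $ax^2/(m+2a+a^2)$ and $ax^2/m$.*

*Proof.* For the upper bound, use $m$ equal chunks with $r=t$ and $mt(1+t)=x$. This static schedule has energy $E_0(1+t)^\alpha$. Its loss is $x(1-(1+t)^{-a})\le axt\le ax^2/m$.

Now take any adaptive soft-deadline schedule. Let $\varphi_i=\varphi(t_i,r_i)$ and $z=\mathbb E\sum_i\varphi_i$. Its expected energy is $\mathbb E\sum_iw_i^\alpha/\varphi_i^\beta$, which is at least $W^\alpha/z^\beta$ by Hölder's inequality. By (9), the bound $\varphi_i\le t_i$, and the Cauchy–Schwarz inequality,
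$$x\ge\mathbb E\sum_i(t_i+t_ir_i)\ge\mathbb E\sum_i(\varphi_i+a\varphi_i^2)\ge z+\frac{az^2}{m}.$$
Let $z_1$ be the positive solution of $z_1+az_1^2/m=x$. Then $z\le z_1\le1$, and $z_1\ge x/(1+a/m)$. The loss is therefore at least
$$x-z_1=\frac{az_1^2}{m}\ge\frac{ax^2}{m+2a+a^2}. \qquad ∎$$

For real $\mu\ge1$, let $N(\mu)$ be the least $n\ge1$ such that $\ell_n(x)\le ax^2/\mu$. Define
$$F(\mu)=\mu+\frac\beta2\ln\mu+\log_\rho\ln\frac{e\mu}{x}.$$
We show that $N(\mu)=F(\mu)+O(1)$.

### 6.2 Hard deadline: upper bound

**Lemma 6.** *We have $N(\mu)\le F(\mu)+O(1)$.*

*Proof.* Let $\delta=x^2/(2\mu^2)$. Say that $k$ *achieves* $g$ if $\ell_k(T)\le gT^2+\delta$ for all $T\in[0,1]$. It suffices to achieve $a/(\mu+1)$, because $ax^2/(\mu+1)+\delta\le ax^2/\mu$.

*The final chunks.* Let $k_1=\lceil\log_\rho\ln(e/\delta)\rceil$, which is at most $\log_\rho\ln(e\mu/x)+O(1)$. For $T\ge\delta$, we have
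$$T^{\gamma_{k_1}-1}\le\delta^{-2/(\rho^{k_1}+1)}\le e^2.$$
For $T<\delta$, we have $\ell_{k_1}(T)\le\delta$. By Lemma 4, $k_1$ achieves a constant that depends only on $\alpha$.

*The other chunks.* Apply (4) with $Y=(1-u)T$, where $0<u\le1/2$. If $k-1$ achieves $g$, then $k$ achieves $g(1-u)^2+h(u)$, where
$$h(u)=\frac u\beta\big((1-u)^{-\beta}-1+u\big)=au^2+\frac\alpha2u^3+O(u^4).$$

Let $\nu_1$ be a large constant. As long as $g\ge a/\nu_1$, a sufficiently small constant $u$ multiplies $g$ by at most $1-u/2$. Hence $k_1+O(1)$ achieves $a/\nu_1$.

From then on, write $g=a/\nu$ and take $u=1/(\nu+1)$. The next value achieved is
$$\frac{a}{\nu+1}+\frac{\alpha}{2(\nu+1)^3}+O(\nu^{-4}).$$
For a suitable constant $C$, we may therefore replace $\nu$ by $\nu'=\nu+1-\beta/(2\nu)-C/\nu^2$.

If $\nu_1$ is large enough, each step increases $\nu$ by at least $1/2$. It increases $\nu+\frac\beta2\ln\nu$ by $1-O(\nu^{-2})$, and these error terms have a bounded sum. We thus reach $\nu\ge\mu+1$ within $\mu+\frac\beta2\ln\mu+O(1)$ steps. ∎

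### 6.3 Hard deadline: lower bound

We use the potential
$$\Psi(s)=2as+\frac\alpha2\ln(1+s)+(1+s)^{-1/2},\qquad s\ge0.$$
Its last term serves only to absorb second-order errors. We have $\Psi(0)=1$ and $0<\Psi'\le\Lambda$, where $\Lambda=2a+\alpha/2$.

The next lemma limits what one more chunk can gain, on a time scale $p$.

**Lemma 7.** *There are constants $s_0\ge1$, $p_0>0$ and $C>0$, depending only on $\alpha$, with the following property. Let $0<p\le p_0$ and $\Psi(s_0)\le\kappa\le4a/p$. If*
$$\ell_{k-1}(ps)\ge p^2\big(\Psi(s)-\kappa\big)\quad\text{for all }s\in[0,1/p],$$
*then*
$$\ell_k(ps)\ge p^2\big(\Psi(s)-\kappa-a-Cp\big)\quad\text{for all }s\in[0,1/p].$$

*Proof.* The conclusion is trivial for $s\le s_0$, so let $s>s_0$. Take $p_0\le1/(4\Lambda)$ and set
$$U(s)=ps-p^2\Psi(s)+p^2\kappa.$$
By hypothesis, $Z_{k-1}(p\,\cdot)\le U$ on $[0,1/p]$. On that interval, $p(1-p\Lambda)\le U'\le p$ and $ps/2\le U(s)\le p(s+4a)$.

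Consider a pair $t=pu$, $r=pv$ in (2), with $u+v\le s$. Let $A=U(s-u)$ and $d=A-U(s-u-v)$. Then
$$(1-p\Lambda)r\le d\le r,\qquad A+t-U(s)=p^2\big(\Psi(s)-\Psi(s-u)\big). \tag{10}$$
It suffices to prove that
$$\Delta:=\varphi(t,r)+M_t(A,A-d)-U(s)\le(a+Cp)p^2.$$
We may assume that $\Delta\ge ap^2$.

**We first confine $u$ and $v$ to a compact interval.** Let $\omega=t+tr-\varphi(t,r)$. From $M_t(A,A-d)\le A-td$, from $\varphi\le t$, and from (10), we get
$$ap^2\le\Delta\le\Lambda pt-(1-p\Lambda)\,\omega.$$
Hence $u\ge a/\Lambda$ and $\omega\le2\Lambda pt$. We compare the latter with three lower bounds on $\omega$.

- By (9), $\omega\ge at^2/(1+a)$. Hence $u=O(1)$.
- We have $\omega\ge tr$. Hence $v=O(1)$.
- We have $\omega\ge t-\varphi$, so $(1+pu^\alpha v^{-\beta})^{-1/\beta}\ge1-2\Lambda p$. Hence $u^\alpha v^{-\beta}=O(1)$, and $v=\Omega(1)$.

Thus $u,v\in[1/K,K]$, where $K$ depends only on $\alpha$. Take $s_0\ge8K$. Then $ps/4\le A\le p(s+4a)$ and $d/A\le4K/s\le1/2$. The constants below do not depend on any further increase of $s_0$.

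**We now expand each term.** First,
$$\varphi(t,r)=t-\frac{p^2}{\beta}u^{\alpha+1}v^{-\beta}+O(p^3).$$
Next, $M_t(A,A-d)=A(1+t\eta)^{-1/\beta}$, where $\eta=(1-d/A)^{-\beta}-1=O(1/s)$. The Taylor coefficients of $\eta$ in $d/A$ are positive, so $\eta\ge\beta d/A+\frac{\alpha\beta}{2}(d/A)^2$. Using $(1+y)^{-1/\beta}\le1-y/\beta+O(y^2)$, we obtain
$$M_t(A,A-d)\le A-td-\frac{\alpha\,td^2}{2A}+O(p^3)\le A-p^2\Big(uv+\frac{\alpha uv^2}{2s}\Big)+p^2\,O(s^{-2}+p).$$
Finally,
$$\Psi(s)-\Psi(s-u)=2au+\frac{\alpha u}{2s}-\frac u2s^{-3/2}+O(s^{-2}).$$
Adding these three estimates and using (10) gives
$$\frac{\Delta}{p^2}\le G+\frac{\alpha u(1-v^2)}{2s}-\frac u2s^{-3/2}+O(s^{-2}+p),$$
where $G=2au-uv-u^{\alpha+1}v^{-\beta}/\beta$.

**It remains to bound $G$.** With $y=v/u$,
$$G=a-a(u-1)^2-u^2\Big(y+\frac{y^{-\beta}}{\beta}-a\Big).$$
The last bracket and its derivative vanish at $y=1$. Its second derivative is bounded below by a positive constant on $[K^{-2},K^2]$. Hence
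$$G\le a-a(u-1)^2-\Omega\big((v-u)^2\big)\le a-c\,(v-1)^2$$
for some constant $c>0$. Moreover,
$$\frac{\alpha u(1-v^2)}{2s}=O\Big(\frac{|v-1|}{s}\Big)\le c\,(v-1)^2+O(s^{-2}).$$
We conclude that
$$\frac{\Delta}{p^2}\le a-\frac{s^{-3/2}}{2K}+O(s^{-2})+O(p).$$
For $s_0$ large enough, the negative term absorbs $O(s^{-2})$. ∎

**Lemma 8.** *We have $N(\mu)\ge F(\mu)-O(1)$.*

*Proof.* Let $\varepsilon_1=\min(2^{-\beta},c_*/\Lambda)$. For $0<p\le\varepsilon_1$, let $k_0(p)$ be the largest $k\ge0$ such that $p^{1-\gamma_k}\le\varepsilon_1$. Since $1-\gamma_k=2/(\rho^k+1)$, we have $k_0(p)=\log_\rho\ln(e/p)+O(1)$. Part 2 of Lemma 4 gives
$$\ell_{k_0(p)}(p)\ge\Lambda p^2. \tag{11}$$

Let $\mu_0$ be a large constant, and suppose first that $\mu\le\mu_0$. Then $F(\mu)=\log_\rho\ln(e/x)+O(1)$. If $x>\varepsilon_1$, this is $O(1)$ and there is nothing to prove. Otherwise, (11) with $p=x$ gives $N(\mu)>k_0(x)$, because $\Lambda>a$.

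Suppose now that $\mu>\mu_0$. Let $p=x/\mu\le1/\mu_0$, $k_0=k_0(p)$, and $\kappa_0=\Psi(s_0)$. For $1\le s\le1/p$, Lemma 2 and (11) give
$$\ell_{k_0}(ps)\ge\Lambda p^2s\ge p^2\big(\Psi(s)-\kappa_0\big).$$
For $s\le1$, the right-hand side is nonpositive. The hypothesis of Lemma 7 thus holds for $\ell_{k_0}$ with $\kappa=\kappa_0$.

We can apply that lemma $j$ times, for any integer $0\le j\le2\mu$. Indeed, $jp\le2$, so
$$\kappa_0+j(a+Cp)\le\kappa_0+2C+ja\le4a/p$$
if $\mu_0$ is large enough. Taking $s=\mu$ yields
$$\ell_{k_0+j}(x)\ge p^2\Big(2a\mu+\frac\alpha2\ln\mu-\kappa_0-2C-ja\Big).$$
This exceeds $a\mu p^2=ax^2/\mu$ whenever
$$j<\mu+\frac\beta2\ln\mu-\frac{\kappa_0+2C}{a}.$$
For large $\mu_0$, this threshold lies in $(0,2\mu]$. Since $\ell_k$ is nonincreasing in $k$, we get $N(\mu)\ge k_0+\mu+\frac\beta2\ln\mu-O(1)$. ∎

*Proof of Theorem 2.* The overhead is an increasing function of the loss. By Lemma 5, the least $n$ with $H_n\le S_m$ lies between $N(m)$ and $N(m+2a+a^2)$. The derivative of $F$ is bounded on $[1,\infty)$, uniformly in $x$. Lemmas 6 and 8 therefore show that both bounds equal $F(m)+O(1)$.

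For static schedules, compare the loss $\Theta(x(x/n)^{1/\alpha})$ of Proposition 1 with the loss $\Theta(x^2/m)$ of Lemma 5. ∎

## 7 Checkpoint costs and bounded speeds

### 7.1 Checkpoint costs

We now allow positive $T_C$ and $E_C$, and optimize the number of chunks. Every chunk pays for its checkpoint, even if it is empty. Let
$$\varepsilon=\frac{E_C}{E_0}+\frac{T_C}{D},\qquad J=\ln\Big(e+\frac{\ln(1/x)}{\ln(e+\varepsilon/x)}\Big).$$

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $\alpha$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<x\le1$. The optimal overhead of adaptive hard-deadline schedules, over all numbers of chunks, is*
$$\Theta\big(\sqrt{x\varepsilon}+\varepsilon J\big).$$

The first term has the usual Young–Daly order. When $\varepsilon=x\to0$, the second term dominates, and the overhead is $\Theta(x\ln\ln(1/x))$.

*Proof.* Let $\tau=\lambda T_C\le\varepsilon x$. For $T\le1-\tau$, define $\tilde Z_k(T)$ as in (2), but with failure probability $t+\tau$ in both $\varphi$ and $M$. As in Lemma 1, $W^\alpha/\tilde Z_k(T)^\beta$ is the optimal expected computation energy when the computation time, checkpoints excluded, is at most $T$ for every outcome.

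By induction, $\tilde Z_k\le Z_k$. The proof of Lemma 2 applies to $\tilde Z_k$. So does the proof of (4), with the factor $T-Y$ replaced by $T-Y+\tau$.

Let $k_*$ be the least $k\ge1$ such that $x^{\gamma_k}\le ex+\varepsilon$. This condition is equivalent to
$$\rho^k+1\ge\frac{2\ln(1/x)}{\ln(e+\varepsilon/x)},$$
so $k_*=\Theta(J)$.

**Lower bound.** A schedule with $n$ chunks spends at least $nE_C$ on checkpoints, and computes for at most $x-n\tau$. We have $\tilde Z_n(x-n\tau)\le\min(Z_n(x),\,x-n\tau)$. Its overhead is therefore
$$\Omega\big(n\varepsilon+\ell_n(x)/x\big).$$
A hard-deadline schedule also meets the soft deadline, so Lemma 5 gives $\ell_n(x)=\Omega(x^2/n)$. The overhead is thus $\Omega(\sqrt{x\varepsilon})$.

If $n\ge k_*/2$, or if $k_*$ is below a large constant, then $n\varepsilon=\Omega(\varepsilon J)$. Otherwise, the minimality of $k_*$ gives
$$x^{\gamma_n-1}\ge(e+\varepsilon/x)^{(\rho^{k_*-1}+1)/(\rho^n+1)}\ge(e+\varepsilon/x)^{k_*+1}\ge\max\big(2^\beta,\ e^{k_*}\varepsilon/x\big).$$
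Part 2 of Lemma 4 then gives $\ell_n(x)/x\ge c_*e^{k_*}\varepsilon=\Omega(\varepsilon J)$.

**Upper bound.** Reserve time $2n\tau$ for checkpoints, which consume energy at most $2nE_C$.

Every use of (4) in Part 1 of Lemma 4 and in Lemma 6 has $T^\alpha/Y^\beta=O(1)$. In the former, this quantity equals $y_k^{-\beta}T^{\gamma_k}$. In the latter, $Y\ge T/2$. The modified factor therefore adds $O(\tau)$ per chunk, and the upper bounds on $\ell_n(T)$ proved there hold for $T-\tilde Z_n(T)$ with an additional term $O(n\tau)$. We apply them at $T=x-2n\tau$.

If $\varepsilon\ge x$, take $n=k_*$. Then $1-\tilde Z_n(T)/x=O(x^{\gamma_n}+n\varepsilon)=O(\varepsilon J)$.

If $\varepsilon<x$, use the construction of Lemma 6 with $\mu=\sqrt{x/\varepsilon}$. It has $n=O(\mu+J)$ chunks, and
$$1-\tilde Z_n(T)/x=O(x/\mu+n\varepsilon)=O(\sqrt{x\varepsilon}+\varepsilon J).$$

In both cases, $n\varepsilon=O(\sqrt{x\varepsilon}+\varepsilon J)$. Moreover, $J\le\ln(e+1+\ln(1/\varepsilon))$, so this bound is small when $\varepsilon_0$ is small. Hence $T>0$ and $\tilde Z_n(T)\ge x/2$. The overhead is then $O(1-\tilde Z_n(T)/x+n\varepsilon)$, as required. ∎

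### 7.2 Bounded speeds

With free checkpoints and unbounded speeds, Lemma 4 shows that an overhead $O(x)$ takes $\Theta(\log\log(1/x))$ chunks as $x\to0$. These schedules recover at speeds that grow as $x\to0$. The next result shows that this growth is necessary.

**Proposition 2.** *Assume $T_C=E_C=0$ and $x\le1/2$, and suppose that no speed may exceed $\theta W/D$, where $\theta>2$ is fixed.*

1. *Every hard-deadline schedule with $n$ chunks has overhead at least $(a\theta)^{-n}/(2a)$.*
2. *For small enough $x$, an overhead $O(x)$ is reached with $O(\ln(1/x))$ chunks. The constants here also depend on $\theta$.*

*Proof.* For this proof, normalize $W=D=1$, so that $\lambda=x$.

*Part 1.* Let $H$ be the overhead. Every outcome costs at least $1$, and the failure-free outcome has probability at least $1-x\ge1/2$. That outcome therefore costs at most $1+2H$.

On that outcome, let $R_k$ and $T_k$ be the work and time left when $k$ chunks remain. The work already done has cost at least
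$$\frac{(1-R_k)^\alpha}{(1-T_k)^\beta}\ge\alpha(1-R_k)-\beta(1-T_k).$$
Hence $\beta T_k\le\alpha R_k+2H$.

For $k\ge1$, we have $R_k\le\theta T_{k-1}$. Indeed, the next chunk either takes no time or may fail, and in both cases work $R_k$ must fit in time $T_{k-1}$. Thus $T_k\le a\theta T_{k-1}+2H/\beta$, and $T_0\le2H/\beta$. It follows that
$$1=T_n\le\frac{2H}{\beta}\sum_{j=0}^n(a\theta)^j\le2aH(a\theta)^n.$$

*Part 2.* Define $u\in(0,1)$ by $(1-u)^2=2/\theta$, and let $x\le u$. Run at speed $1/(1-x)$, giving each chunk a fraction $u$ of the remaining work. Once the remaining work is at most $x$, execute it as one last chunk. This makes $O(\ln(1/x))$ chunks. After a failure, run everything at speed $\theta$.

Let $R$ be the work left at the first failure, including the failed chunk. If that chunk is the last one, the time left is $x\ge R$. Otherwise, the time left is at least $(1-x)(1-u)R\ge2R/\theta$. In both cases the deadline is met. A failure occurs with probability at most $x$, so the expected energy is at most $(1-x)^{-\beta}+2x\theta^\beta$. ∎

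## 8 Numerical values

The table evaluates our formulas for $\alpha=3$, $x=10^{-6}$, and free checkpoints. The adaptive column is the proved upper bound $(1-b_nx^{\gamma_n})^{-2}-1$, rounded up. The static column is the leading term in Proposition 1.

| $n$ | $\gamma_n$ | $c_n$ | Adaptive overhead, at most | Static overhead, leading term |
|---|---|---|---|---|
| 1 | $1/3$ | $3$ | $3.1\cdot10^{-2}$ | $3.0\cdot10^{-2}$ |
| 2 | $3/5$ | $3.79$ | $9.6\cdot10^{-4}$ | $2.4\cdot10^{-2}$ |
| 3 | $7/9$ | $4.17$ | $9.0\cdot10^{-5}$ | $2.1\cdot10^{-2}$ |
| 4 | $15/17$ | $4.25$ | $2.2\cdot10^{-5}$ | $1.9\cdot10^{-2}$ |

According to the static leading term, more than $10^7$ static chunks would be needed to match three adaptive ones.

## 9 Conclusion

We have measured the price of a hard deadline in checkpoints, in the model of [1] with $\lambda D\le1$ and schedules that react to failures. With free checkpoints and cubic power, matching a soft-deadline schedule with $m$ chunks takes $\ln m+\log_2\ln(em/x)+O(1)$ additional chunks. The first term pays for the growing effect of each failure as the deadline approaches. The second pays for a final sequence of rapidly shrinking chunks, which reduces the reserve needed for the last re-execution.

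Two questions remain open. Under a speed cap, Proposition 2 gives only the order of the number of chunks needed for an overhead $O(x)$, and we have no analogue of Theorem 2. With positive checkpoint costs, we have not determined the leading constants in Theorem 3.
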